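\documentclass[a4paper,oneside]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathabx}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\Str}{\mathrm{Str}}
\newcommand{\Sw}{\mathrm{Sw}}
\newcommand{\perm}{\mathrm{perm}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ent}{H}
\DeclareMathOperator{\Rk}{R}
\DeclareMathOperator{\AR}{\widetilde{R}}
\DeclareMathOperator{\AQ}{\widetilde{Q}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ex}{ex}

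\title{Equality in the untwisting lemma \\ and universal tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The untwisting lemma behind the bound $\omega\le 9/4$ says that a twisted semidirect sum of tensors is asymptotically at least as large as the untwisted one. We ask which spectral points attain equality. Call a spectral point \emph{tame} if it is bounded on all tensors by one of Strassen's support functionals $\zeta^w$. It then equals $\zeta^w$ on all tight tensors. We show that equality holds for all semidirect sums of copies of a diagonal tensor exactly at the tame points. Our main theorem is that a single test is enough. A spectral point is tame as soon as it agrees with $\zeta^w$ on matrix multiplication tensors and on one more tight tensor, provided that this tensor satisfies a balance condition and is not a direct sum of matrix multiplication tensors.

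It follows that the twisted $4\times4\times4$ tensor inside the square of Strassen's tensor is universal. For every fixed $d\times d\times d$ tensor $S$, its $m$-th power asymptotically restricts to $(1-o(1))4^m/d$ copies of $S$ as $m\to\infty$. For concise $S$ this is the most that dimensions allow. The results hold over algebraically closed fields of any characteristic.
\end{abstract}

\section{Introduction}

By Strassen's duality theorem~\cite{Str88}, a tensor $T$ asymptotically restricts to $S$ if and only if $\phi(T)\ge\phi(S)$ for every \emph{spectral point} $\phi$. These are the normalized functionals that are additive, multiplicative and monotone under restriction. The theorem does not say what they are.

The standard examples are the support functionals $\zeta^w$, indexed by a triangle of weights $w$. Strassen~\cite{Str91} proved that they behave as spectral points on a class containing the tight tensors. Over $\mathbb C$ they coincide with the quantum functionals of Christandl, Vrana and Zuiddam~\cite{CVZ23}, by a theorem of Sakabe, Do\u{g}an and Walter~\cite{SDW26}, and so they are spectral points on all tensors. Alman, Li and Pratt~\cite{ALP26} proved a uniqueness theorem for the \emph{edges} of the triangle: there, a spectral point that agrees with $\zeta^w$ on matrix multiplication tensors is $\zeta^w$. We know of no such theorem for the interior. Meanwhile, a spectral point with $\phi(\ang{2,2,2})=2^{9/4}$ has been reported (see the account in~\cite[\S5]{Div26}), and such a point is not a support functional. Our proofs do not use it, but it gives a reason to ask how support functionals can be recognized, and when they alone decide asymptotic restriction.

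We approach both questions through the untwisting lemma, which Li~\cite{Li26} isolated from OpenAI's proof of $\omega\le9/4$~\cite{Ope26}.

\paragraph{Notation.}
The field $\F$ is algebraically closed, and logarithms are binary. We write $\le$ for restriction, $\gtrsim$ for asymptotic restriction, and $\Rk,\AR,\AQ$ for rank, asymptotic rank and asymptotic subrank. The diagonal tensor is $\ang n$, and $\ang{E,H,L}=\sum x_{ij}y_{jk}z_{ki}$. For a \emph{weighting} $t\colon[E]\times[H]\times[L]\to\F$ we put $M_t=\sum t_{ijk}x_{ij}y_{jk}z_{ki}$.

We use the following standard facts~\cite{Str87,Str88,WZ26}. The set $\X$ of spectral points is compact under pointwise convergence, and $\AQ(T)\le\phi(T)\le\AR(T)$. Spectral points are monotone under degeneration and subadditive under sums of tensors in a common space. Each one has exponents $\theta_i\in[0,1]$ with
\[ \phi(\ang{E,H,L})=E^{\theta_1}H^{\theta_2}L^{\theta_3},\qquad \theta_1+\theta_2+\theta_3\ge2. \]
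Let $\Theta$ be the triangle of probability vectors $w=(w_1,w_2,w_3)$, and let $\X_w$ be the set of spectral points with $(\theta_1,\theta_2,\theta_3)=(1-w_2,1-w_3,1-w_1)$. The sets $\X_w$ partition the points with $\phi(\ang{2,2,2})=4$.

For a distribution $P$ on the support $\Phi$ of a tensor, with marginals $P_1,P_2,P_3$, write $\Ent_w(P)=\sum_i w_i\Ent(P_i)$, where $\Ent$ is Shannon entropy. The support functional is
\[ \zeta^w(T)=\min_{\text{bases}}\ \max_P\ 2^{\Ent_w(P)}. \]
A tensor is \emph{tight} if there are injective integer labelings $\alpha,\beta,\gamma$ of its variables with $\alpha(a)+\beta(b)+\gamma(c)=0$ on $\Phi$. Tight tensors are always given in such a basis, with no unused variables. Any two variables of a term then determine the third. For tight $T$, the given basis attains the minimum in $\zeta^w(T)$, and $\AQ(T)=\max_P\min_i2^{\Ent(P_i)}$~\cite{Str91}.

\subsection{What untwisting discards}

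A \emph{semidirect sum} $T_1\boxplus\dots\boxplus T_q$ is a sum of tensors that share one mode and are independent in the other two. Suppose the shared mode is the third. The untwisting lemma~\cite[Thm.~2.1]{Li26} states that if every $T_i$ is isomorphic to $T$, then the sum asymptotically restricts to $\ang{1,q,1}\otimes T$, however the isomorphisms act on the shared mode. Its spectral form is \emph{semi-superadditivity} (\cite[Thm.~2.8]{Li26}, \cite[Lem.~4.6]{AvdBZ26}): for arbitrary summands and $\theta_2>0$,
\begin{equation}\label{eq:semi}
\phi(T_1\boxplus\dots\boxplus T_q)^{1/\theta_2}\ \ge\ \sum_i\phi(T_i)^{1/\theta_2}.
\end{equation}
The same holds for the other two modes, with the corresponding exponents.

\paragraph{The Strassen tensor.}
The motivating example in~\cite{Li26} is
\[ \Str_q=\sum_{i=1}^q(x_0y_i+x_iy_0)z_i=\ang{1,1,q}\boxplus\ang{q,1,1}. \]
The square of $\Str_2$ contains the $4\times4\times4$ tensor
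\[ \Sw=\sum_{i,j\in\{1,2\}}(x_{0j}y_{i0}+x_{i0}y_{0j})\,z_{ij}, \]
a semidirect sum of two copies of $\ang{2,1,2}$ twisted by a swap of the indices of $z$. Untwisting gives $\Sw\gtrsim\ang{2,2,2}$.

The support functionals notice no loss here. They take the value $4$ on both tensors, and on $\Str_q$ they turn \eqref{eq:semi} into an equality. Do other spectral points behave in the same way? And what could have been done with the twist that was thrown away?

\paragraph{The answers.}
Call $\phi$ \emph{tame} if there is a $w\in\Theta$ with $\phi(S)\le\zeta^w(S)$ for every tensor $S$. Comparing exponents shows that such a point lies in $\X_w$. It equals $\zeta^w$ on every tight tensor, by \eqref{eq:lower} below. We prove the following.
\begin{itemize}
\item For $w_3<1$ and any one $q\ge2$, a point of $\X_w$ gives equality in \eqref{eq:semi} for $\Str_q$ if and only if it is tame (Theorem~\ref{thm:equality}).
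\item An arbitrary spectral point is tame if and only if $\phi(\Sw)=4$ (Theorem~\ref{thm:one}). So this one value bounds $\phi$ on all tensors and, together with the exponents, determines it on all tight tensors.
\item For every fixed $d\times d\times d$ tensor $S$, we have $\Sw^{\otimes m}\gtrsim\ang{(1-o(1))4^m/d}\otimes S$ as $m\to\infty$ (Theorem~\ref{thm:universal}). Passing through diagonal tensors gives only $4^m/\AR(S)$ copies.
\end{itemize}
All three follow from a rigidity theorem, Theorem~\ref{thm:main}, which covers many other tensors. Among them are the $\sfW$ tensor, the $3\times3$ permanent, and every $2\times2$ matrix multiplication tensor with nonzero weights that cannot be scaled away.

\paragraph{Oblivious transfer.}
In a random term of $\Sw$, the $z$-variable holds two bits, and the $x$-variable holds one of them together with its position. Cryptographers know this correlation as \emph{oblivious transfer}. Kilian~\cite{Kil88} proved that it suffices for all secure two-party computation. Our proof follows the same plan, with ``no information leaks'' replaced by ``no dimension is lost''. Conditioning on a message sent by one party corresponds to taking a summand of a semidirect sum, and \eqref{eq:semi} accounts for it exactly. No result from cryptography is used.

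\section{The rigidity theorem}

A tight tensor is \emph{$w$-balanced} if its support $\Phi$ carries a distribution $P$ with positive marginals such that
\[ P_1(a)^{w_1}P_2(b)^{w_2}P_3(c)^{w_3}\quad\text{is constant on }\Phi. \]
Every distribution $Q$ on $\Phi$ then satisfies
\begin{equation}\label{eq:KL}
\Ent_w(Q)=\Ent_w(P)-\sum_iw_i\,\mathrm D(Q_i\Vert P_i),
\end{equation}
where $\mathrm D$ is relative entropy. In particular $\zeta^w(T)=2^{\Ent_w(P)}$. A tight tensor is \emph{split} if renaming and rescaling its variables turns it into a direct sum of matrix multiplication tensors.

\begin{theorem}[Rigidity]\label{thm:main}
Let $w\in\Theta$, and let $T$ be a $w$-balanced tight tensor that is not split. If $\phi\in\X_w$ satisfies $\phi(T)=\zeta^w(T)$, then $\phi(S)\le\zeta^w(S)$ for every tensor $S$, with equality whenever $S$ is tight.
\end{theorem}

\begin{example}\label{ex:main}
If the support carries a distribution with uniform marginals, the tensor is $w$-balanced for every $w$. This covers all tight $n\times n\times n$ tensors of asymptotic subrank $n$, for instance $\Sw$ and
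\[ \perm_3=\sum_{\sigma\in\mathfrak S_3}x_{\sigma(1)}y_{\sigma(2)}z_{\sigma(3)},\qquad
M^{(\mu)}=\sum_{i,j,k\in\{0,1\}}\mu^{ijk}x_{ij}y_{jk}z_{ki}\quad(\mu\ne0,1). \]
Outside characteristic $2$, the first is isomorphic to the small Coppersmith--Winograd tensor with $q=2$. The tensor $\sfW=x_1y_0z_0+x_0y_1z_0+x_0y_0z_1$ is balanced for $w=(\frac13,\frac13,\frac13)$.

None of these is split. For $M^{(\mu)}$, the ratio \eqref{eq:ratio} below is invariant under rescaling and differs from $1$. For the others, the projection of the support to the first and third modes contains an induced path with three edges, whereas the projections of a split tensor are disjoint unions of complete bipartite graphs.
\end{example}

The proof passes from $T$ to tensors attached to bipartite graphs, then to weighted matrix multiplication, and finally to arbitrary tensors. Throughout this section, $w$ and $\phi\in\X_w$ are fixed. By the power mean inequality, \eqref{eq:semi} implies that for a semidirect sum sharing mode $\varkappa$,
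\begin{equation}\label{eq:linear}
\phi(T_1\boxplus\dots\boxplus T_q)\ \ge\ q^{-w_\varkappa}\sum_i\phi(T_i).
\end{equation}
When $w_\varkappa=1$, this follows from monotonicity alone. We also need Strassen's quadratic sieve~\cite{Str87}.

\begin{lemma}\label{lem:sieve}
Suppose the three modes of $T$ are graded by $\Gamma=\Z_{m_1}\times\dots\times\Z_{m_r}$. Suppose the block of degree $(\alpha,\beta,\gamma)$ is isomorphic to $B$, up to unused variables, if $\alpha+\beta+\gamma=0$, and vanishes otherwise. Then $\phi(T)\ge2^{-r}|\Gamma|\,\phi(B)$.
\end{lemma}
\begin{proof}
Keep only the degrees $\alpha,\beta$ whose coordinates satisfy $0\le\alpha_s,\beta_s<m_s/2$. Then $\gamma$ determines the integer vector $\alpha+\beta$. Since $|\alpha-\beta|^2=2|\alpha|^2+2|\beta|^2-|\alpha+\beta|^2$, a monomial degeneration retains exactly the blocks $(\alpha,\alpha,-2\alpha)$. They form a direct sum of $\prod_s\lceil m_s/2\rceil$ copies of $B$.
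\end{proof}

\subsection{Graph tensors}

For a nonempty bipartite graph $G\subseteq X\times Y$, define
\[ [G]=\sum_{(a,b)\in G}x_ay_bz_{ab},\qquad \vol(G)=|X|^{w_1}|Y|^{w_2}|G|^{w_3},\qquad \ex(G)=\log\frac{\phi([G])}{\vol(G)}. \]
We call $\ex(G)$ the \emph{excess}. It is additive under products of graphs. Each edge has its own $z$-variable, so $[G']\le[G]$ for every subgraph $G'$. We regard a tight support $\Phi$ as a bipartite graph by forgetting the third coordinate, which identifies terms with edges.

The first lemma says that giving each term its own $z$-variable costs no more than the added dimension suggests.

\begin{lemma}\label{lem:learn}
Let $T$ be tight with support $\Phi$, and suppose that each $z$-variable occurs in at most $d$ terms. Then $\phi([\Phi])\le d^{w_3}\phi(T)$.
\end{lemma}
\begin{proof}
Consider any tensor $S=\sum s_{abc}x_ay_bz_c$ and maps $h_1,h_2,h_3$ to $\Z_m$ with $h_1(a)+h_2(b)+h_3(c)=0$ on its support. Put $S^h=\sum s_{abc}x_ay_bz_{c,h_1(a)}$. Grade the variables of
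\[ S\otimes\ang{m,1,m}=\sum s_{abc}\,x_{a,i}\,y_{b,k}\,z_{c,i,k}\qquad(i,k\in\Z_m) \]
by $h_1(a)+i$, $h_2(b)+k$ and $h_3(c)-i-k$. Within a block, $a$ determines $i$, $b$ determines $k$, and $(c,i)$ determines $k$. So every block whose degrees sum to zero is a copy of $S^h$. As $\phi(\ang{m,1,m})=m^{1+w_3}$, Lemma~\ref{lem:sieve} gives
\begin{equation}\label{eq:hash}
\phi(S^h)\le2m^{w_3}\phi(S).
\end{equation}

Now let $S=T^{\otimes N}$. Choose a prime $m=O(d^N)$ that exceeds $2d^N$ and all differences between values of the labeling $\alpha$. For uniformly random $r\in\Z_m^N$, put $h_1(\mathbf a)=\sum_sr_s\alpha(a_s)$, and define $h_2,h_3$ from $\beta,\gamma$ with the same $r$. Distinct terms with the same $z$-variable have distinct $x$-variables, so their $h_1$-values agree with probability $1/m$. Hence each term has a $z$-variable of $S^h$ to itself with probability at least $1/2$.

By a union bound, there are $O(N)$ choices of $h$ such that this happens for every term at least once. Assign each term to one such choice. Zeroing out, rescaling and renaming $z$-variables writes $[\Phi]^{\otimes N}$ as a sum of $O(N)$ restrictions of tensors $S^h$. By \eqref{eq:hash}, $\phi([\Phi])^N\le O(N)\,d^{Nw_3}\phi(T)^N$. Let $N\to\infty$.
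\end{proof}

\begin{lemma}\label{lem:pack}
Let $G\subseteq X\times Y$ be biregular. Let $T=\sum_{(a,b)\in G}T_{ab}$, where $T_{ab}\in U_a\otimes V_b\otimes W_{ab}$ is isomorphic to $B$, and the spaces within each mode are independent. Then $\phi(T)\ge\frac18\vol(G)\,\phi(B)$. Moreover $\ex(G)\ge0$.
\end{lemma}
\begin{proof}
Let $d_1=|G|/|X|$ and $d_2=|G|/|Y|$ be the degrees. Color $X$ randomly with $4d_2$ colors and $Y$ with $4d_1$ colors. Call an edge $(a,b)$ good if no other neighbor of $b$ has the color of $a$, and no other neighbor of $a$ has the color of $b$. Each edge is good with probability at least $1/2$. Fix a coloring with at least $|G|/2$ good edges, and zero out the spaces $W_{ab}$ of the others.

Grouping by the color of $a$ gives a semidirect sum sharing the second mode. Grouping each summand by the color of $b$ gives a semidirect sum sharing the first. The good edges with a given pair of colors form a matching, so they contribute a direct sum. Two applications of \eqref{eq:linear} yield
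\[ \phi(T)\ge(4d_2)^{-w_2}(4d_1)^{-w_1}\frac{|G|}2\,\phi(B)\ge\frac18\vol(G)\,\phi(B). \]
Taking $B=\ang1$ gives $\ex(G)\ge-3$. Applying this to the powers of $G$ gives $\ex(G)\ge0$.
\end{proof}

\subsection{The orbit lemma}

We next show that the excess of a small graph occurring in a power of $T$ is visible in $\phi(T)$. Let $T$ be tight with support $\Phi$, and let a group $\Gamma$ permute the $k$ factors of the graph $\Phi^k$. The \emph{type} of a sequence is its empirical distribution. Put two edges of $\Phi^k$ in the same \emph{class} if they have the same type, their left endpoints lie in one $\Gamma$-orbit, and their right endpoints lie in one $\Gamma$-orbit. Each class is a biregular graph between two orbits.

Given a distribution $P$ on $\Phi$, write $\pi=P^{\otimes k}$. If $K=K_1,\dots,K_s$ are all the classes between the same two orbits as $K$, put
\[ \Delta(K)=\sum_{i:\,\pi(K_i)>0}\pi(K_i)\log\frac{\pi(K_1)+\dots+\pi(K_s)}{\pi(K_i)}. \]
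This vanishes when $K$ is the only such class.

\begin{lemma}[Orbit lemma]\label{lem:orbit}
Suppose that $P$ has maximum entropy among the distributions on $\Phi$ with its three marginals. Then every class $K$ with $\pi(K)>0$ satisfies
\[ k\bigl(\log\phi(T)-\Ent_w(P)\bigr)\ \ge\ \pi(K)\ex(K)-\Delta(K). \]
\end{lemma}
\begin{proof}
For large $N$ and each class $K'$, put $N_{K'}=\lfloor N\pi(K')\rfloor$, and let $N'=\sum N_{K'}=N-O(1)$. Let $\G$ be the graph whose edges are the sequences of $N'$ edges of $\Phi^k$ containing exactly $N_{K'}$ from each class $K'$. Its vertices are the endpoints of these edges. The distribution $\pi$ is uniform on each class, and its first two marginals are uniform on each orbit. Counting sequences therefore gives
\begin{equation}\label{eq:volume}
\log\vol(\G)=kN\bigl(w_1\Ent(P_1)+w_2\Ent(P_2)+w_3\Ent(P)\bigr)+o(N).
\end{equation}

\emph{Upper bound.} As elements of $\Phi^{kN'}$, all edges of $\G$ have one type $P^{(N)}$, and $P^{(N)}\to P$. In $T^{\otimes kN'}$, keep only the variables whose types are the marginals of $P^{(N)}$. The result is tight, and its support contains $\G$. It has at most $2^{kN\Ent(P)+o(N)}$ terms, because there are polynomially many joint types, and every limit of such types has the marginals of $P$ and hence entropy at most $\Ent(P)$. By symmetry, these terms are spread evenly over $2^{kN\Ent(P_3)+o(N)}$ variables in the third mode. Lemma~\ref{lem:learn} gives
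\[ \log\phi([\G])\le kN\bigl(\log\phi(T)+w_3\Ent(P)-w_3\Ent(P_3)\bigr)+o(N). \]
Subtracting \eqref{eq:volume}, we obtain
\begin{equation}\label{eq:exupper}
\ex(\G)\le kN\bigl(\log\phi(T)-\Ent_w(P)\bigr)+o(N).
\end{equation}

\emph{Lower bound.} Group the vertices of $\G$ by their sequences of orbits. The quotient graph $\overline\G$ consists of the sequences in which each pair of orbits $(u,v)$ occurs $N_{uv}=\sum_{K'\subseteq u\times v}N_{K'}$ times. It is biregular. Over each of its edges lies a copy of $B=\prod_{N_{uv}>0}B_{uv}$, where $B_{uv}\subseteq u^{N_{uv}}\times v^{N_{uv}}$ consists of the sequences with $N_{K'}$ edges from each class $K'\subseteq u\times v$. The graph $B_{uv}$ is biregular, since $\Gamma^{N_{uv}}$ preserves it and is transitive on both sides. We have $\vol(\G)=\vol(\overline\G)\vol(B)$, so Lemma~\ref{lem:pack} gives
\[ \ex(\G)\ge\sum_{u,v}\ex(B_{uv})-3, \]
and every summand is nonnegative.

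For the pair $(u,v)$ belonging to $K$, the graph $B_{uv}$ contains $\prod_iK_i^{N_{K_i}}$. This subgraph has the same vertices and a fraction $2^{-N\Delta(K)+o(N)}$ of the edges. Since $\ex(K_i)\ge0$ and $w_3\le1$, we get $\ex(B_{uv})\ge N\pi(K)\ex(K)-N\Delta(K)-o(N)$. Compare with \eqref{eq:exupper} and let $N\to\infty$.
\end{proof}

With $k=1$, each class is a single edge. Replacing a distribution by the maximum entropy one with the same marginals does not change $\Ent_w$. So the lemma contains the laser method bound
\begin{equation}\label{eq:lower}
\phi(T)\ge\zeta^w(T)\qquad\text{for every tight }T\text{ and every }\phi\in\X_w.
\end{equation}

\subsection{From graphs to all tensors}

Our intermediate goal is a bound for matrix multiplication with an arbitrary set of terms removed:
\begin{equation}\label{eq:partial}
\phi(M_{\one_A})\le3\,\phi(\ang{E,H,L})\qquad\text{for all }E,H,L\text{ and all }A\subseteq[E]\times[H]\times[L].
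\end{equation}
We give two ways to reach it, and then show that it forces $\phi$ to be tame. By a \emph{Cayley graph} we mean a bipartite graph $\{(g,g'):g-g'\in D\}$, where $D$ is a nonempty subset of a finite abelian group.

\begin{lemma}\label{lem:cayley}
If every Cayley graph has excess zero, then \eqref{eq:partial} holds.
\end{lemma}
\begin{proof}
We first show that $\ex(G)\le0$ for every bipartite graph $G$. Identify its sides with $\Z_{n_1}$ and $\Z_{n_2}$. Consider the Cayley graph $G'$ on $\Z_{n_1}\times\Z_{n_2}$ that joins $(g_1,g_2)$ to $(g_1',g_2')$ when $(g_1-g_1',g_2'-g_2)\in G$. Fixing $g_2$ and $g_1'$ leaves a copy of $G$. Grouping by $g_2$ and then by $g_1'$, \eqref{eq:linear} gives
\[ n_2^{1-w_2}n_1^{1-w_1}\phi([G])\le\phi([G'])=n_1n_2|G|^{w_3}, \]
which is the claim.

Now fix $A$. Choose distinct primes $p_1,\dots,p_H$ different from the characteristic. Let $m$ be their product, and let $\xi$ be a primitive $m$-th root of unity. Define $f\colon[E]\times[L]\to\Z_m$ by $f(i,k)\equiv\one_A(i,j,k)\pmod{p_j}$ for all $j$. Let $G$ join $(a,i)\in\Z_m\times[E]$ to $(b,k)\in\Z_m\times[L]$ when $a-b=f(i,k)$. Then $\phi([G])\le\vol(G)=mE^{\theta_1}L^{\theta_3}$. A Fourier transform over $\Z_m$ in each mode gives
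\[ [G]=\sum_{b,i,k}x_{b+f(i,k),i}\,y_{b,k}\,z_{b,i,k}\ \cong\sum_{\alpha+\beta+\gamma=0}\ \sum_{i,k}\xi^{\alpha f(i,k)}x_{\alpha,i}\,y_{\beta,k}\,z_{\gamma,i,k}. \]
Tensor this with $\ang{1,m,1}$, whose index we call $r\in\Z_m$, and grade the modes by $\alpha+r$, $\beta-r$ and $\gamma$. Every block whose degrees sum to zero is a copy of $M_t$, where $t_{i\alpha k}=\xi^{\alpha f(i,k)}$ has format $E\times m\times L$. By Lemma~\ref{lem:sieve},
\[ \phi(M_t)\le2m^{\theta_2-1}\phi([G])\le2\,\phi(\ang{E,m,L}). \]

Let $J=\{m/p_1,\dots,m/p_H\}$, and let $t'$ be the restriction of $t$ to $\alpha\in J$. Restricting instead to a translate of $J$ only rescales the $z$-variables. The $m$ translates cover $\Z_m$ exactly $H$ times, so $M_t\otimes\ang{1,H,1}$ is a semidirect sum of $m$ tensors isomorphic to $M_{t'}$. Thus $m^{\theta_2}\phi(M_{t'})\le H^{\theta_2}\phi(M_t)$, and $\phi(M_{t'})\le2\,\phi(\ang{E,H,L})$.

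Finally, $t'_{ijk}=\xi_j^{\one_A(i,j,k)}$ with $\xi_j=\xi^{m/p_j}\ne1$. So $M_{t'}-\ang{E,H,L}$ becomes $M_{\one_A}$ after dividing $x_{ij}$ by $\xi_j-1$. Subadditivity gives \eqref{eq:partial}.
\end{proof}

A nowhere zero weighting $t$ always satisfies $\phi(M_t)\ge\phi(\ang{E,H,L})$, by untwisting~\cite[Lem.~2.9]{Li26}. Call $t$ \emph{costless} if equality holds.

\begin{lemma}\label{lem:weights}
If some costless weighting is not of the form $t_{ijk}=\lambda_{ij}\lambda'_{jk}\lambda''_{ki}$, then \eqref{eq:partial} holds.
\end{lemma}
\begin{proof}
Tensor powers of a costless weighting are costless. So are its restrictions to nonempty sub-boxes. To see this, partition $[H]$ into two parts, so that $M_t=M_{t'}\boxplus M_{t''}$. If $\theta_2>0$, then \eqref{eq:semi} and the lower bounds for $t'$ and $t''$ force both to be costless. If $\theta_2=0$, monotonicity does. The other two indices are symmetric.

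Fix one value, called $0$, of each index, and consider
\begin{equation}\label{eq:ratio}
\frac{t_{ijk}\,t_{i00}\,t_{0j0}\,t_{00k}}{t_{ij0}\,t_{i0k}\,t_{0jk}\,t_{000}}.
\end{equation}
This weighting is obtained from $t$ by rescaling variables, and it equals $1$ whenever an index is $0$. By hypothesis it takes some value $\mu\ne1$. Hence the weighting $\mu^{ijk}$ on $\{0,1\}^3$ is costless.

Given $A$, take the power of this weighting whose factors are indexed by $A\sqcup[E]\sqcup[H]\sqcup[L]$. Encode $i\in[E]$ as the binary vector $\hat\imath$ with ones at the triples of $A$ that have first entry $i$, and at the element $i$ of $[E]$. Encode $j$ and $k$ likewise. The three encodings are injective, and $\sum_s\hat\imath_s\hat\jmath_s\hat k_s=\one_A(i,j,k)$. So the weighting $\mu^{\one_A}$ is costless. Since $(\mu-1)M_{\one_A}=M_{\mu^{\one_A}}-\ang{E,H,L}$, we obtain \eqref{eq:partial}.
\end{proof}

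\begin{lemma}\label{lem:format}
Suppose there is a constant $\kappa$ such that $\phi(S)\le\kappa\,n_1^{w_1}n_2^{w_2}n_3^{w_3}$ for all tensors $S$ of all formats $n_1\times n_2\times n_3$. Then $\phi\le\zeta^w$ on all tensors.
\end{lemma}
\begin{proof}
Fix any bases for $S$, and cut $S^{\otimes N}$ into polynomially many blocks according to the types of the three variables. The types of a nonzero block are the marginals of a distribution $P$ on the support of $S$, so its value is at most $\kappa2^{N\Ent_w(P)}$. Sum over the blocks and let $N\to\infty$.
\end{proof}

\begin{lemma}\label{lem:tame}
If \eqref{eq:partial} holds, then $\phi\le\zeta^w$ on all tensors.
\end{lemma}
\begin{proof}
For any weighting $t$, the power $t^{\otimes N}$ takes at most $(N+1)^{EHL}$ values. Apply \eqref{eq:partial} to each level set and let $N\to\infty$. This gives $\phi(M_t)\le\phi(\ang{E,H,L})$ for every $t$.

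Let $S=\sum s_{abc}x_ay_bz_c$ have format $n_1\times n_2\times n_3$. Assume first that each $n_i$ is invertible in $\F$, and let $(a,b,c)$ range over $\Gamma=\Z_{n_1}\times\Z_{n_2}\times\Z_{n_3}$. The formulas
\[ i=(g_1+a,\ g_3),\qquad j=(g_1,\ g_2+b),\qquad k=(g_2,\ g_3+c) \]
give a bijection from pairs $((a,b,c),g)\in\Gamma\times\Gamma$ to the terms of $\ang{n_1n_3,n_1n_2,n_2n_3}$. Give this term the weight $t_{ijk}=s_{abc}$. The pair $(i,j)$ carries exactly the data $a$ and $g+(0,b,0)$, and similarly for the other two pairs. So
\[ M_t\cong\sum_{a,b,c}\ \sum_{g\in\Gamma}s_{abc}\,x_{a,\,g+(0,b,0)}\;y_{b,\,g+(0,0,c)}\;z_{c,\,g+(a,0,0)}. \]
A Fourier transform over $\Gamma$ turns this into
\[ \sum_{\chi_1\chi_2\chi_3=1}\ \sum_{a,b,c}s_{abc}\,\chi_1(0,b,0)\,\chi_2(0,0,c)\,\chi_3(a,0,0)\;x_{a,\chi_1}y_{b,\chi_2}z_{c,\chi_3}, \]
where the $\chi_i$ are characters. For each triple of characters, the inner sum is $S$ with its variables rescaled. Lemma~\ref{lem:sieve} gives
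\[ \tfrac18\,n_1n_2n_3\,\phi(S)\le\phi(M_t)\le\phi(\ang{n_1n_3,n_1n_2,n_2n_3})=n_1^{1+w_1}n_2^{1+w_2}n_3^{1+w_3}. \]
For a general format, first increase by one each $n_i$ that vanishes in $\F$. This loses a factor of at most $2$, so Lemma~\ref{lem:format} applies with $\kappa=16$.
\end{proof}

\subsection{Proof of the theorem}

One combinatorial fact remains. An \emph{induced path} will always have three edges.

\begin{lemma}\label{lem:structure}
If none of the three projections of a tight support $\Phi$ to two modes contains an induced path, then $\Phi$ is a disjoint union of supports of matrix multiplication tensors.
\end{lemma}
\begin{proof}
Each component of each projection is a complete bipartite graph. Let $I$, $J$, $K$ be the sets of components of the projections to modes $(3,1)$, $(1,2)$, $(2,3)$, respectively. Let $A_{ij}$ be the set of $x$-variables lying in components $i$ and $j$, and define $B_{jk}$ and $C_{ki}$ in the same way.

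Any $a\in A_{ij}$ and $b\in B_{jk}$ lie in a unique term, whose third variable is in $C_{ki}$. The same holds for the other pairs. So if two of these three sets are nonempty, then $\Phi$ restricts on them to a Latin square of some order $r\ge1$. Tightness gives $\alpha(A_{ij})+\beta(B_{jk})=-\gamma(C_{ki})$. A sum of two $r$-element sets of integers has at least $2r-1$ elements, so $r=1$.

The variables are therefore the edges of a tripartite graph on $I\sqcup J\sqcup K$, and the terms are its triangles. Every edge lies in a triangle, and every two-edge path that visits all three parts closes up to a triangle. Suppose $i$ and $i'$ have a common neighbor $j$. Choose $k$ adjacent to $j$, so that $k$ is adjacent to both $i$ and $i'$. A neighbor of $i'$ in $J$ is adjacent to $k$, and hence to $i$. A neighbor of $i'$ in $K$ is adjacent to $j$, and hence to $i$. By symmetry, two vertices of one part that have a common neighbor have the same neighbors. It follows that every component is a complete tripartite graph.
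\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:tame} and \eqref{eq:lower}, it suffices to prove \eqref{eq:partial}. Let $P$ witness that $T$ is balanced. We may take $P$ to be the unique distribution of maximum entropy with its marginals. Its support $\Phi_0$ then contains the support of every distribution with those marginals. The hypothesis reads $\log\phi(T)=\Ent_w(P)$.

\emph{Case 1: $\Phi_0=\Phi$, and some projection contains an induced path.} After permuting the modes, and $\phi$ and $w$ with them, the graph $\Phi$ contains $(a_0,b_0)$, $(a_0,b_1)$ and $(a_1,b_0)$, but not $(a_1,b_1)$.

Let $D$ be a nonempty subset of a finite abelian group $\Gamma$. Let $\Gamma$ act by translation on two copies of itself, so that $k=2|\Gamma|$. For $g\in\Gamma$, let $\mathbf a_g$ have $a_1$ at position $g$ of the first copy, and $a_0$ elsewhere. Let $\mathbf b_g$ have $b_1$ at the positions $g+(\Gamma\setminus D)$ of the first copy and at position $g$ of the second, and $b_0$ elsewhere. These sequences form two free orbits. The vertices $\mathbf a_g$ and $\mathbf b_{g'}$ are adjacent exactly when $g-g'\in D$, and all these edges have the same type.

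So the Cayley graph of $D$ is a class $K$ with $\pi(K)>0$ and $\Delta(K)=0$. Lemmas~\ref{lem:orbit} and~\ref{lem:pack} give $\ex(K)=0$, and Lemma~\ref{lem:cayley} applies.

\emph{Case 2: $\Phi_0=\Phi$, and no projection contains an induced path.} By Lemma~\ref{lem:structure}, $T$ is a direct sum of tensors $M_t$ with nowhere zero weightings. Let $T_0$ be the same direct sum with all weights equal to $1$. It has the same support as $T$, so \eqref{eq:lower} gives $\phi(T_0)\ge\zeta^w(T)=\phi(T)$. Hence all the weightings are costless. Since $T$ is not split, Lemma~\ref{lem:weights} applies to one of them.

\emph{Case 3: there is a term $e\in\Phi\setminus\Phi_0$.} We show that the hexagon $C_6$ has excess zero. This suffices, because $[C_6]$ is tight and balanced by the uniform distribution, and then satisfies the assumptions of Case~1.

Let $P_\varepsilon$ have maximum entropy among the distributions with the marginals of $(1-\varepsilon)P+\varepsilon\delta_e$. As $\varepsilon\to0$, every limit point of $P_\varepsilon$ has the marginals of $P$ and entropy at least $\Ent(P)$. So $P_\varepsilon\to P$. Since the marginals of $P$ are positive, \eqref{eq:KL} gives
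\[ \log\phi(T)-\Ent_w(P_\varepsilon)=O(\varepsilon^2). \]

No signed measure $\nu$ on $\Phi_0$ has the marginals of $\delta_e$. Otherwise $P+\varepsilon(\delta_e-\nu)$ would, for small $\varepsilon$, be a distribution with the marginals of $P$ and a larger support. So some function $\lambda_1(a)+\lambda_2(b)+\lambda_3(c)$ vanishes on $\Phi_0$ and equals $1$ at $e$. Its mean under $P_\varepsilon$ is $\varepsilon$. If $p$ is the largest mass that $P_\varepsilon$ puts on a term outside $\Phi_0$, then $\varepsilon=O(p)$ and $p\to0$. Pass to a sequence of values of $\varepsilon$ along which one edge $(a,b)$ attains this mass.

The marginals of $P$ are positive, so $\Phi_0$ contains edges $(a,b')$ and $(a',b)$. Necessarily $a'\ne a$ and $b'\ne b$. Take $k=3$ and $\Gamma=\mathfrak S_3$, and consider the orbits of $(a',a,a)$ and $(b',b,b)$. The pairs in which $a'$ and $b'$ occupy different positions form a class $K\cong C_6$, with
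\[ \pi(K)=6p\,P_\varepsilon(a,b')\,P_\varepsilon(a',b)=\Theta(p). \]
There is at most one other class between these orbits. It uses $(a,b)$ twice, so its mass is at most $3p^2$. Thus $\Delta(K)=O(p^2\log(1/p))$. Lemma~\ref{lem:orbit}, applied to $P_\varepsilon$, gives $\ex(C_6)=O(p\log(1/p))$, which tends to zero.
\end{proof}

\section{Equality and universality}

\subsection{When untwisting loses nothing}

\begin{theorem}\label{thm:equality}
Let $\phi$ be a spectral point.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\phi\in\X_w$ with $w_3<1$, and fix $q\ge2$. Then $\phi$ is tame if and only if
\[ \phi(\Str_q)^{1/\theta_2}=\phi(\ang{1,1,q})^{1/\theta_2}+\phi(\ang{q,1,1})^{1/\theta_2}. \]
\item With no assumption on its exponents, $\phi$ is tame if and only if
\[ \phi(T_1\boxplus\dots\boxplus T_q)=\phi(\ang{1,q,1}\otimes\ang n) \]
for all $q,n$ and all tensors $T_i\cong\ang n$ sharing the third mode $\F^n$.
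\end{enumerate}
\end{theorem}
\begin{proof}
(i) The tensor $\Str_q$ is tight. It is not split, because $x_1,z_1,x_0,z_2$ is an induced path. Put $\Sigma=q^{\theta_3/\theta_2}+q^{\theta_1/\theta_2}$ and $p=q^{\theta_3/\theta_2}/\Sigma$. Give mass $p/q$ to each term $x_0y_iz_i$, and mass $(1-p)/q$ to each term $x_iy_0z_i$. The product $P_1^{w_1}P_2^{w_2}P_3^{w_3}$ equals $p^{\theta_2}q^{-\theta_3}$ on the former and $(1-p)^{\theta_2}q^{-\theta_1}$ on the latter. Both are $\Sigma^{-\theta_2}$. So $\Str_q$ is $w$-balanced, and the displayed equality says that $\phi(\Str_q)=\zeta^w(\Str_q)$. Apply Theorem~\ref{thm:main} and \eqref{eq:lower}.

(ii) The sum has format $qn\times qn\times n$, so a tame point is at most $q^{\theta_2}n$ on it. Untwisting gives the reverse inequality.

Conversely, assume equality. Let $S$ be a tensor whose third flattening has rank $n\ge1$, and put $q=\lceil\Rk(S)/n\rceil$. Then $S$ is a restriction of a tensor $\sum_{e=1}^{qn}x_ey_ev_e$ with $v_e\in\F^n$. Cut the vectors $v_e$ into $q$ groups of size $n$. Every square matrix is a sum of two invertible ones, so this tensor is a sum of two semidirect sums of the stated kind. Hence $\phi(S)\le2q^{\theta_2}n$. Applying this to the powers of $S$ gives
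\[ \phi(S)\le\AR(S)^{\theta_2}\,n^{1-\theta_2}. \]
If $S$ has format $d\times d\times n$, then $S\otimes\ang{1,d^k,1}\le\ang{d,d^k,d}$. The latter has asymptotic rank at most $d^{k+1+1/(4k)}$ for $k\ge1$~\cite[Thm.~1.2]{AvdBZ26}. Apply the last display to $S\otimes\ang{1,d^k,1}$, divide by $d^{k\theta_2}$, and let $k\to\infty$. We obtain $\phi(S)\le d^{\theta_2}n^{1-\theta_2}$.

The choice $S=\ang{2,1,2}$ now gives $\theta_1+\theta_2+\theta_3\le2$, so $\phi$ lies in some $\X_w$. For $S$ of format $n_1\times n_2\times n_3$, apply the same bound to $S\otimes\ang{n_2,1,n_1}$, which has format $n_1n_2\times n_1n_2\times n_1n_2n_3$. This gives $\phi(S)\le n_1^{w_1}n_2^{w_2}n_3^{w_3}$, and Lemma~\ref{lem:format} applies.
\end{proof}

In particular, if $\omega>2$, then the untwisting lemma cannot be reversed, even for diagonal tensors.

\subsection{Universal tensors}

For several tensors, the assumption $\phi\in\X_w$ in Theorem~\ref{thm:main} comes for free.

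\begin{theorem}\label{thm:one}
Let $C$ be one of the following tensors:
\begin{enumerate}[label=(\alph*)]
\item $\Sw$, or $M^{(\mu)}$ with $\mu\ne0,1$, for which $\AQ(C)=4$;
\item $\perm_3$, for which $\AQ(C)=3$;
\item $T\otimes\ang{2,2,2}$, where $T$ is a tight $n\times n\times n$ tensor with $\AQ(T)=n$ that is not split, for which $\AQ(C)=4n$;
\item $\sfW$, for which $\AQ(C)=3/2^{2/3}$.
\end{enumerate}
Every spectral point with $\phi(C)=\AQ(C)$ is tame. In cases (a)--(c), every tame point has $\phi(C)=\AQ(C)$. In case (d), the points with $\phi(C)=\AQ(C)$ are exactly the tame points with $w=(\frac13,\frac13,\frac13)$.
\end{theorem}
\begin{proof}
The subranks come from Strassen's formula for tight tensors. Suppose $\phi(C)=\AQ(C)$, and put $\eta=\theta_1+\theta_2+\theta_3-2\ge0$. We claim that $\eta=0$. In case (a) this holds because $C\gtrsim\ang{2,2,2}$, and in case (c) because $\phi(T)\ge n$.

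For (b) and (d) we use the laser method of Coppersmith and Winograd~\cite[\S\S6--7]{CW90}, in the following form. Suppose a tensor has a tight set of blocks $B$, and $Q$ is the only distribution on this set with its marginals. Then the logarithm of its $\phi$-value is at least $\min_i\Ent(Q_i)+\sum_BQ(B)\log\phi(B)$.

Write $h$ for binary entropy. Cutting the indices of $\perm_3$ into $\{1\}$ and $\{2,3\}$ gives the three blocks $\ang{2,1,1}$, $\ang{1,2,1}$, $\ang{1,1,2}$. The uniform distribution yields
\[ \log\phi(\perm_3)\ge h(1/3)+(2+\eta)/3=\log3+\eta/3. \]
Cutting $\sfW^{\otimes2}$ by Hamming weight gives the same three blocks and three copies of $\ang1$. Masses $2/9$ on the former and $1/9$ on the latter yield
\[ 2\log\phi(\sfW)\ge\Ent(\tfrac49,\tfrac49,\tfrac19)+\tfrac29(2+\eta)=2h(1/3)+\tfrac29\eta. \]
As $\log\AQ(\sfW)=h(1/3)$, the claim follows. So $\phi\in\X_w$ for some $w$.

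In cases (a)--(c), Theorem~\ref{thm:main} now applies by Example~\ref{ex:main}; in (c) we apply it to $T$. In case (d), \eqref{eq:lower} gives $h(1/3)\ge\sum_iw_ih(p_i)$ for every probability vector $p$. Equality holds at the uniform $p$, and $h'(1/3)\ne0$. This forces $w$ to be uniform, so Theorem~\ref{thm:main} applies again. The converses hold because $\zeta^w(C)=\AQ(C)$ for the weights in question.
\end{proof}

By duality, this has an operational meaning. In the presence of enough copies of $C$, the support functionals are the only obstructions to converting a tight tensor into an arbitrary one. The copies of $C$ are returned as diagonal tensors, at a rate arbitrarily close to the optimal one.

\begin{theorem}[Universality]\label{thm:universal}
Let $C$ be as in Theorem~\ref{thm:one}, let $r=\AQ(C)$, and let $0<\varepsilon<1$.
\begin{enumerate}[label=(\roman*)]
\item For every $d\times d\times d$ tensor $S$ and all sufficiently large $m$,
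\[ C^{\otimes m}\ \gtrsim\ \bigl\langle\lfloor(1-\varepsilon)r^m/d\rfloor\bigr\rangle\otimes S. \]
\item Let $T$ be a nonzero tight tensor, and let $S$ be any tensor with $\zeta^w(S)\le\zeta^w(T)$ for all $w\in\Theta$. Then for all sufficiently large $m$,
\[ C^{\otimes m}\otimes T\ \gtrsim\ \bigl\langle\lfloor(1-\varepsilon)r^m\rfloor\bigr\rangle\otimes S. \]
\end{enumerate}
\end{theorem}
\begin{proof}
In the setting of (ii), consider the compact set
\[ \mathcal Y=\{\phi\in\X:\phi(T)\le(1-\varepsilon)\phi(S)\}. \]
A tame point satisfies $\phi(T)=\zeta^w(T)\ge\zeta^w(S)\ge\phi(S)$ and $\phi(T)\ge1$, so it is not in $\mathcal Y$. By Theorem~\ref{thm:one} and compactness, there is a $\delta>0$ with $\phi(C)\ge(1+\delta)r$ on $\mathcal Y$. Take any $m$ with $(1+\delta)^m\ge\Rk(S)$. Then
\[ \phi(C)^m\phi(T)\ge(1-\varepsilon)\,r^m\phi(S)\qquad\text{for all }\phi\in\X. \]
On $\mathcal Y$ this holds by the choice of $m$, and outside $\mathcal Y$ it holds because $\phi(C)\ge r$. Strassen duality gives (ii). For (i), take $T=\ang d$ and divide the displayed inequality by $d$ before applying duality.
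\end{proof}

Both statements are sharp in cases (a)--(c), where $C$ has format $r\times r\times r$. In (i), flattening ranks allow at most $r^m/d$ copies of a concise $S$. In (ii), suppose that $S$ is tight or that $\F=\mathbb C$. Each $\zeta^w$ is then a spectral point on the tensors involved~\cite{Str91,SDW26}, and $\zeta^w(C)=r$. So the condition on $S$ is also necessary for the conclusion to hold for every $\varepsilon$.

\subsection{What is left open}

Theorem~\ref{thm:main} says nothing about split tensors. We do not know whether every point of $\X_w$ is tame. By Theorem~\ref{thm:one}, this would follow from the single reversal $\ang{2,2,2}\gtrsim\Sw$, which we also do not decide. On tensors that are not tight, we prove only the upper bound $\phi\le\zeta^w$ for tame points. Finally, the threshold for $m$ in Theorem~\ref{thm:universal} comes from compactness, and we have no explicit bound on it.

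\section*{Background and attribution}

\paragraph{Background.}
The question comes from Li's exposition~\cite{Li26}, which names semidirect sums and records that \eqref{eq:semi} was first tested on the support functionals. The proof of \eqref{eq:semi} rests on the separation argument of~\cite{Ope26}.

\paragraph{Related work.}
The closest earlier result is the uniqueness theorem of Alman, Li and Pratt~\cite[Thm.~1.6]{ALP26}. On the edges of $\Theta$ it is stronger than Theorem~\ref{thm:main}, since it needs no test tensor and gives equality on all tensors. Our contribution concerns the interior. Kaski and Micha\l{}ek~\cite{KM24} constructed \emph{sequences} of tensors that are universal for the worst-case asymptotic rank exponent. Universality in Theorem~\ref{thm:universal} is a different property, and it belongs to one fixed tensor. Vrana and Zuiddam~\cite{VZ26} study the global shape of $\X$ over $\mathbb C$.

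\paragraph{Borrowed ideas.}
The bound \eqref{eq:lower} is a weighted form of Strassen's analysis of tight tensors~\cite{Str91}, and we do not claim it as new. The hashing in Lemma~\ref{lem:learn} follows Slepian and Wolf~\cite{SW73} and Coppersmith and Winograd~\cite{CW90}. The reduction to zero-one coefficients in Lemma~\ref{lem:tame} is the argument of~\cite{KM24}. The one-parameter normal form for weighted $2\times2$ matrix multiplication appears in~\cite{BCZ18}. The dichotomy in Lemma~\ref{lem:structure}, and the use of an induced path to produce arbitrary correlations, are modeled on completeness theorems for secure computation~\cite{Kil88,Kil00}.

\end{document}
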